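# Zero-Shot Vertical Federated Learning with Partially Aligned Data: Sharp Many-Party Error Asymptotics under $k$-Wise Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated learning (VFL), a class can be missing from the aligned data and still occur in every party's unaligned data. We ask how well such a class can be recognized if none of its records is shared by more than $k$ of the $M$ parties. We study a two-class model with unlimited data. The seen class has a known product law, while the unseen class is known only through its $k$-party marginals, which are products. Under moment, signal and tail conditions that cover Gaussian shifts and bounded likelihood ratios, we prove that for every $k=o(M)$ the minimax error is
$$e^{o(k)}\,\frac{j!}{S^{j}\,w^{k-2j}},\qquad j=\lfloor k/2\rfloor .$$
Here $S$ is the sum of the parties' $\chi^2$-divergences and $w$ is the typical largest likelihood ratio among the parties. For fixed $k$ this includes the exact leading constant. For identically distributed parties we prove two further results. With two unseen classes whose party laws are distinct and equivalent, we find the exact constant for every fixed even $k$. With power-law likelihood ratios and fixed $k$, we find the exponent of $M$, which has a phase transition at tail index 2. The main tool is a sharp change-of-measure inequality for nonnegative low-degree functions on general product spaces.

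## I. Introduction

In VFL, several parties hold different features of a common population. Records held by all parties are scarce, so many methods also use unaligned records [1]–[3]. Proto-EVFL [1] goes further and uses them to predict classes that the aligned data do not contain. Its experiments show gains in this zero-shot scenario. The scenario has an unusual asymmetry: the joint law of a seen class can be learned, but only marginals of an unseen class can be learned. This raises our question: *how much alignment does an unseen class need?*

**Limitations of Existing Results.** The theory in [1] concerns optimization and does not bound the classification error. Work on robust aggregation [4], [5] leaves the dependence unknown in every class, and then the best single party is optimal for two classes. Work on limited independence [6]–[9] gives sharp answers when the features are bits and the seen class is a single point. These results do not determine the error for Gaussian features with one unseen class.

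**Proposed Methods.** We let each record of the unseen class be shared by at most $k$ parties. Thus $k=1$ is the unaligned setting of [1], and $k=M$ is full alignment. Our classifier squares an elementary symmetric polynomial of the parties' scores. For odd $k$ it adds a gate that responds only to very confident parties. For the matching lower bound, we hide almost a copy of the seen class inside the unseen class without changing any $k$-party marginal.

**Main Contributions:**

- Under Assumptions 1 and 2, we determine the minimax error up to a factor $e^{o(k)}$ for all $k=o(M)$, allowing different feature spaces and laws across parties (Theorem 1). For Gaussian parties at Mahalanobis distance $\Delta$, the error is asymptotic to $e^{-\Delta^2/2-\Delta\sqrt{2\log M}}$ without alignment and to $1/(M(e^{\Delta^2}-1))$ with pairwise alignment.
- We prove a change-of-measure inequality for nonnegative functions of degree $k$, under a bound on the one-party densities and a lower bound on the total signal (Proposition 1). It needs neither symmetry nor finite alphabets.
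- For identically distributed parties, we treat two unseen classes with equivalent laws (Theorem 2) and, for fixed $k$, power-law likelihood ratios (Theorem 3).

## II. Related Work

### A. Vertical Federated Learning

Semi-supervised VFL [2], [3] uses unaligned records to improve representations, and Proto-EVFL [1] adds class prototypes to handle rare and unseen classes. These works design training procedures. We instead bound the worst-case error of every procedure, however much unaligned data it has.

### B. Zero-Shot Learning and Robust Aggregation

Mazzetto et al. [4] give worst-case bounds for zero-shot learning when each class is described by attribute marginals. De Oliveira, Ishii and Lin [5] show that with two states, two actions and unknown correlations, using the best source alone is optimal. In our notation, this is the case $k=1$ with both classes unseen. We show that, under our assumptions, the error tends to zero as soon as one class is seen or $k\ge2$, and we find its rate.

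### C. Limited Independence

The closest results concern the largest probability that $k$-wise independent bits all equal 1. Benjamini, Gurel-Gurevich and Peled [6] bound it by linear programming duality and the moment problem, and reduce odd $k$ to even $k$. Peled, Yadin and Yehudayoff [7] match their bound within a factor $O(k)e^{o(k)}$ for $k=o(M)$, with more explicit error terms than ours. Exact formulas and structural results appear in [8], [9]. This problem is the case of Theorem 1 in which the seen class is a point mass. Our use of duality follows these papers, where a parity effect already appears.

One can apply their construction to general features through latent bits of mean $1/w$. This replaces each $\chi^2$-divergence by $w-1$, and so loses an unbounded factor for Gaussian features whenever $k\ge2$. Proposition 1 removes this loss. Diakonikolas, Kane and Stewart [11] also hide a shifted Gaussian inside another law, but they match moments, whereas we must match entire marginals.

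Several of our tools are classical: elementary symmetric polynomials under limited independence [10], weighted Bernstein–Walsh inequalities [12], the extremal property of orthogonal polynomials [13], and Riesz products with imaginary coefficients [14].

## III. Problem Definition

Party $m\in\{1,\dots,M\}$ observes a feature $X_m$ in a measurable space $\mathcal X_m$. Its law is $P_m$ in the seen class and $Q_m$ in the unseen class. Write $P=\bigotimes_mP_m$ and $Q=\bigotimes_mQ_m$.

The seen class has joint law $P$. The joint law of the unseen class is only known to lie in
$$\mathcal Q_k=\{Q':\ Q'\text{ and }Q\text{ have the same marginal on every set of }k\text{ parties}\}.$$
A classifier is a measurable function $\phi$ with values in $[0,1]$, giving the probability of answering "seen". The minimax error is
$$\mathrm{Err}_k=\inf_\phi\Big\{\mathbb E_P(1-\phi)+\sup_{Q'\in\mathcal Q_k}\mathbb E_{Q'}\phi\Big\}.$$
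If both classes are unseen, we define $\mathcal P_k$ in the same way and replace the first term by $\sup_{P'\in\mathcal P_k}\mathbb E_{P'}(1-\phi)$. We call the result $\mathrm{Err}^{\rm two}_k$.

We assume $P_m\ll Q_m$ and put
$$W_m=\frac{dP_m}{dQ_m},\quad \chi_m^2=\mathbb E_Q(W_m-1)^2,\quad S=\sum_m\chi_m^2,\quad j=\lfloor k/2\rfloor,\quad \kappa=\frac Mk .$$
All limits are as $M\to\infty$, and $k\ge1$ may depend on $M$. For bounded $k$, a factor $e^{o(k)}$ is $1+o(1)$. The letters $c,c',C$ denote positive constants independent of $M$.

## IV. Methodology

### A. Overview

A function has *degree at most $k$* if it is a finite sum of bounded measurable functions of at most $k$ coordinates each. Such a function has the same mean under every $Q'\in\mathcal Q_k$. If $F\ge0$ has degree at most $k$, the classifier $\mathbf 1\{F\ge1\}$ therefore gives
$$\mathrm{Err}_k\le P(F<1)+\mathbb E_QF. \tag{1}$$
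Conversely, integrating $(1-\phi)+\phi=1$ against a nonnegative measure $\nu$ of total mass $|\nu|$ shows that
$$\nu\le P\ \text{ and }\ \nu\le Q'\in\mathcal Q_k\quad\Longrightarrow\quad \mathrm{Err}_k\ge|\nu|. \tag{2}$$
The same holds for $\mathrm{Err}_k^{\rm two}$ with any $P'\in\mathcal P_k$ in place of $P$. We construct $F$ and $\nu$ for which these bounds meet.

### B. Symmetric Score Aggregation

Let $v=\kappa^{1/8}$ and $\eta=\kappa^{-1/16}$. Party $m$ sends the score
$$h_m=\min(W_m,v)-\mathbb E_Q\min(W_m,v).$$
Let $e_j(h)=\sum_{|I|=j}\prod_{m\in I}h_m$ be the elementary symmetric polynomial, with $e_0=1$. The active party forms
$$G=\left(\frac{j!\,e_j(h)}{((1-2\eta)S)^j}\right)^2, \tag{3}$$
which has degree at most $2j$. If $k$ is even or $k>\log M$, it uses $F=G$.

### C. Gated Aggregation for Odd $k$

For odd $k\le\log M$, the remaining degree is used for a gate. Let $w$ be as in Assumption 2 below and fix $\varepsilon\in(0,1)$. Put $A_m=\{W_m>(1-\varepsilon)w\}$ and $\Lambda=\sum_mP_m(A_m)$. Let $G_m$ be (3) with the score $h_m$ omitted. The active party uses
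$$F=\frac1{(1-\varepsilon)\Lambda}\sum_m\mathbf 1_{A_m}\,G_m . \tag{4}$$
For $k=1$ this rule counts confident parties, and each party sends one bit.

### D. Error Analysis

**Assumption 1. (Moments and Signal)** For each $p\ge1$, $\mathbb E_QW_m^p$ is bounded uniformly in $m$ and $M$. Moreover $S\ge cM$.

**Assumption 2. (Sharp Upper Tail)** There is $w=w(M)>0$ such that $\sum_mP_m(W_m>w)\to0$ and, for every $\varepsilon\in(0,1)$ and all large $M$,
$$\sum_mP_m\big(W_m>(1-\varepsilon)w\big)\ge\log^3M .$$

**Theorem 1.** Under Assumptions 1 and 2, if $k=o(M)$, then
$$\mathrm{Err}_k=e^{o(k)}\,\theta,\qquad \theta:=\frac{j!}{S^j\,w^{k-2j}} .$$

We first give three lemmas. The first is a weighted Bernstein–Walsh inequality [12].

**Lemma 1.** Let $u$ be a polynomial of degree at most $k$, and let $s>0$ and $\beta\ge0$. Suppose $|u(iy)|\le e^{\beta y^2/2}$ for real $|y|\le s$. If $z=\frac s2(\zeta-\zeta^{-1})$ with $|\zeta|\ge1$, then
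$$|u(z)|\le|\zeta|^k\exp\Big(\frac{\beta s^2}4\big(1-\operatorname{Re}\zeta^{-2}\big)\Big).$$

**Proof.** The function $u(z)\zeta^{-k}\exp(-\beta s^2(1-\zeta^{-2})/4)$ is analytic on $|\zeta|\ge1$, including at infinity. At $\zeta=e^{it}$ we have $z=is\sin t$ and $1-\operatorname{Re}\zeta^{-2}=2\sin^2t$, so its modulus there is at most 1. The maximum principle gives the claim. ∎

For $F\ge0$ with $\mathbb E_QF=1$, write $\widetilde{\mathbb E}[\,\cdot\,]=\mathbb E_Q[F\,\cdot\,]$. This is expectation under a probability measure.

**Lemma 2.** Let $F\ge0$ have degree at most $k$ and $\mathbb E_QF=1$. Let $a_m=a_m(X_m)$ be real and bounded, with $\mathbb E_Qa_m=0$. Put $\tau^2=\sum_m\|a_m\|_\infty^2$. Then $u(z)=\widetilde{\mathbb E}\prod_m(1+za_m)$ is a polynomial of degree at most $k$, and $|u(1)|\le e^{\tau\sqrt{2k}}$.

**Proof.** If $|I|>k$, each summand of $F$ misses a coordinate in $I$, so $\mathbb E_Q[F\prod_{m\in I}a_m]=0$. This gives the degree bound.

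Assume $\tau>0$. Since $|1+iya|\le e^{y^2a^2/2}$, Lemma 1 applies with $\beta=\tau^2$ and $s=\sqrt{2k}/\tau$. The point $z=1$ corresponds to $\zeta=e^x$ with $s\sinh x=1$, so $0<x\le1/s$. Using $1-e^{-2x}\le2x$, we get $|u(1)|\le e^{2kx}\le e^{\tau\sqrt{2k}}$. ∎

**Lemma 3.** Let $h_1,\dots,h_n\in[-v,v]$ have sum $T$, where $n\le M$ and $v>0$. For $1\le j\le M$,
$$j!\,|e_j(h)|\ge\big(T-4v\sqrt{jM}\big)_+^{\,j}.$$

**Proof.** Put $d=v\sqrt{jM}\ge jv$. We may assume $T>4d$, and we set $\tau=T-2d>2d$. Write $e_l(I)$ for $e_l((h_m)_{m\in I})$. We prove by induction on $l\le j$ that
$$l\,e_l(I)\ge\tau\,e_{l-1}(I)>0\quad\text{whenever $I$ omits at most $j-l$ indices.}$$
Every such $I$ has $e_1(I)\ge T-d$, which proves the case $l=1$.

Let $l\ge2$ and $m\in I$. The induction hypothesis for $I\setminus m$ gives
$$e_{l-1}(I)=e_{l-1}(I\setminus m)+h_me_{l-2}(I\setminus m)\ge\Big(\frac\tau j-v\Big)e_{l-2}(I\setminus m)\ge\frac{\tau}{2j}e_{l-2}(I\setminus m)>0 .$$
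Hence
$$l\,e_l(I)=e_1(I)e_{l-1}(I)-\sum_{m\in I}h_m^2\,e_{l-2}(I\setminus m)\ge\Big(T-d-\frac{2d^2}\tau\Big)e_{l-1}(I)\ge\tau\,e_{l-1}(I).$$
Multiplying these inequalities for the full index set gives $j!\,e_j(h)\ge\tau^j$. ∎

We also use the following consequence of orthogonality. If $h_m=h_m(X_m)$ are centered under $Q$, then
$$\mathbb E_Q\,e_j(h)^2=\sum_{|I|=j}\prod_{m\in I}\mathbb E_Qh_m^2\le\frac1{j!}\Big(\sum_m\mathbb E_Qh_m^2\Big)^j. \tag{5}$$

The next result is the core of the lower bounds.

**Proposition 1.** Let $r_m\le v$ be probability densities with respect to $Q_m$. Put $R=\bigotimes_m(r_mQ_m)$ and $D=\sum_m\mathbb E_Q(r_m-1)^2$. Suppose $D\ge cM$ and $kv^4=o(M)$. Then:

(a) Uniformly over all $F\ge0$ of degree at most $k$,
$$\mathbb E_RF\le e^{o(k)}\,\frac{v^{k-2j}D^j}{j!}\;\mathbb E_QF .$$

(b) Some $Q'\in\mathcal Q_k$ satisfies $Q'\ge tR$ with $t=e^{-o(k)}\,j!/(v^{k-2j}D^j)$.

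**Proof.** For (a), take any sequence of functions $F$, normalized so that $\mathbb E_QF=1$. By passing to subsequences, we may assume that $k$ is constant or $k\to\infty$. Note that $v>1$, since $D>0$.

Put $g_m=(r_m-1)/\sqrt D$ and $b=v/\sqrt D$. Then $|g_m|\le b\to0$ and $\sum_m\mathbb E_Qg_m^2=1$. By Lemma 2,
$$U(z)=\widetilde{\mathbb E}\prod_m(1+zg_m)=\sum_{l=0}^ku_lz^l,\qquad u_0=1,\qquad U(\sqrt D)=\mathbb E_RF .$$
Let $U_0(z)=\sum_{l\le2j}u_lz^l$. Steps 1–3 show that
$$U_0(z)\le e^{o(k)}z^{2j}/j!\quad\text{for real $z=z(M)$ with }|z|/\sqrt k\to\infty. \tag{6}$$

*Step 1: a Gaussian bound on the imaginary axis.* Let $\lambda$ be real with $\lambda b^2\ge-1/2$. Write
$$1+\lambda g_m^2=(1+\lambda\mathbb E_Qg_m^2)(1+a_m).$$
Then $a_m$ is centered and $|a_m|\le2|\lambda|b^2$. Lemma 2 gives
$$\widetilde{\mathbb E}\prod_m(1+\lambda g_m^2)\le e^{\lambda+|\lambda|\delta},\qquad \delta:=2b^2\sqrt{2kM}=O\big(\sqrt{kv^4/M}\big)\to0. \tag{7}$$
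Since $|1+iyg|\le1+y^2g^2/2$, it follows that
$$|U(iy)|\le e^{(1+\delta)y^2/2}\quad\text{for all real }y. \tag{8}$$

*Step 2: constant $k$.* By (8) the coefficients $u_l$ are bounded. Pass to a subsequence along which $u_l\to\bar u_l$ for all $l$. To prove (6), it suffices to show $\bar u_{2j}\le1/j!$.

Put $Z=\sum_mg_m$ and $V=\sum_mg_m^2$. For fixed real $\lambda<\lambda'$ and large $M$, we have $e^{\lambda x}\le1+\lambda'x$ on $[0,b^2]$. So (7) gives $\limsup\widetilde{\mathbb E}e^{\lambda V}\le e^\lambda$ for every real $\lambda$. Markov's inequality, with $\lambda\to\pm\infty$, shows that $V\to1$ in probability under $FQ$.

For fixed real $y$,
$$\prod_m(1+iyg_m)=\exp\Big(iyZ+\tfrac12y^2V+O(|y|^3bV)\Big).$$
The modulus of this product is at most $e^{y^2V/2}$, which has bounded second moment under $FQ$. Therefore
$$\widetilde{\mathbb E}\,e^{iyZ}\to e^{-y^2/2}\sum_l\bar u_l(iy)^l .$$
By Lévy's continuity theorem, the limit is a characteristic function. It is also the Fourier transform of $f$ times the standard normal density, where $f=\sum_l\bar u_l\mathrm{He}_l$ and $\mathrm{He}_l$ are the monic Hermite polynomials. Hence $f\ge0$ on $\mathbb R$, and $f$ has Gaussian mean 1.

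A nonnegative polynomial has even degree and is a sum of two squares. Thus $f=f_1^2+f_2^2$ with $\deg f_1,\deg f_2\le j$. If $\alpha_1,\alpha_2$ are their coefficients of $x^j$, then $\bar u_{2j}=\alpha_1^2+\alpha_2^2$. Orthogonality of the Hermite polynomials gives $1\ge j!\,(\alpha_1^2+\alpha_2^2)$, as required.

*Step 3: $k\to\infty$.* Given $z$ as in (6), put $\varrho=\min(|z|/2,k)$, so that $\varrho/\sqrt k\to\infty$. Apply Lemma 1 to (8) with $s=\sqrt{2k}$. Points of modulus $\varrho$ correspond to $|\zeta|=(1+o(1))\varrho\sqrt{2/k}\to\infty$. On that circle,
$$|U|\le e^{o(k)}(2e/k)^{k/2}\varrho^k=e^{o(k)}\varrho^{2j}/j!,$$
by Stirling's formula and $1\le\varrho\le k$. Cauchy's estimate gives $|u_l|\le e^{o(k)}\varrho^{2j-l}/j!$, uniformly in $l$. Summing over $l\le2j$ and using $|z|\ge2\varrho$ proves (6).

*Step 4: parity.* For even $k$, part (a) is (6) at $z=\sqrt D$. For odd $k$, put $z_0=\sqrt D/(v-1)$, so that $z_0/\sqrt k\to\infty$. Each factor $1-z_0g_m=(v-r_m)/(v-1)$ is nonnegative. Hence $U(-z_0)\ge0$, that is, $u_kz_0^k\le U_0(-z_0)$. By (6),
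$$U(\sqrt D)\le U_0(\sqrt D)+(v-1)^kU_0(-z_0)\le e^{o(k)}\frac{D^j}{j!}\big(1+(v-1)\big).$$
This proves (a).

*Step 5: duality.* Round each $r_m$ up to a multiple of $M^{-2}$ and renormalize. This changes $v$ and $D$ by factors $1+o(1)$, and the new product law is at least $(1+M^{-2})^{-M}R$. So we may assume that each $r_m$ takes finitely many values, each with positive probability. Products of their level sets form a finite product space of *cells*.

By (a), for $t$ as in (b), the functional $F\mapsto\mathbb E_QF-t\,\mathbb E_RF$ is nonnegative on every nonnegative function of degree at most $k$ on this finite space. By Farkas' lemma, it agrees on all functions of degree at most $k$ there with a nonnegative combination of evaluations at cells.

Spread each of these weights over its cell in proportion to $Q$, and call the resulting measure $\mu$. Then $Q'=\mu+tR$ has the same $k$-party marginals as $Q$ at the level of cells. Inside each cell it has the same conditional product law as $Q$. Hence $Q'\in\mathcal Q_k$. ∎

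**Proof for Theorem 1.** We begin with two estimates. Some $m$ has $\chi_m^2\ge c$, and by Cauchy–Schwarz
$$1+\chi_m^2=\mathbb E_PW_m\le w+C\,P_m(W_m>w)^{1/2}.$$
So $w>1$ for large $M$. Also $1\le\sum_mP_m(W_m>w/2)\le C_pMw^{-p}$ for every $p$, so $w=M^{o(1)}$. Since $S\le CM$, $j!\ge(j/e)^j$ and $w\le M\le\kappa^k$ for large $M$,
$$\theta\ge\exp(-Ck\log\kappa). \tag{9}$$

*Upper bound.* Use the scores of Section IV-B and let $T=\sum_mh_m$. Truncation does not increase variance, so $\mathbb E_Qh_m^2\le\chi_m^2$. By (5),
$$\max(\mathbb E_QG,\ \mathbb E_QG_m)\le(1-2\eta)^{-2j}\,j!/S^j=e^{o(k)}\,j!/S^j. \tag{10}$$
Moreover,
$$\mathbb E_Ph_m=\chi_m^2-\mathbb E_Q[(W_m-1)(W_m-v)_+]\ge\chi_m^2-\mathbb E_QW_m^3/v .$$
Thus $\mathbb E_PT\ge(1-\eta/2)S$ for large $M$. Each $h_m$ ranges over an interval of length $v$, so Hoeffding's inequality and (9) give
$$P\big(T<(1-\eta)S\big)\le\exp\Big(-\frac{\eta^2S^2}{2Mv^2}\Big)\le\exp(-c'k\kappa^{5/8})=o(\theta).$$
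For large $M$ we have $v+4v\sqrt{jM}\le5M\kappa^{-3/8}\le\eta S$. On the event $T\ge(1-\eta)S$, Lemma 3 therefore gives $G\ge1$ and $G_m\ge1$ for all $m$. For $j=0$ these functions equal 1.

For even $k$, the bound now follows from (1) and (10). It also follows for odd $k>\log M$, because then $w=e^{o(k)}$.

For odd $k\le\log M$, use (4). We have $Q_m(A_m)\le P_m(A_m)/((1-\varepsilon)w)$, and $G_m$ does not depend on $X_m$. Hence $\mathbb E_QF\le(1-\varepsilon)^{-2}e^{o(k)}\theta$. By Chernoff's inequality, Assumption 2 and (9),
$$P\Big(\sum_m\mathbf 1_{A_m}<(1-\varepsilon)\Lambda\Big)\le\exp\big(-\tfrac12\varepsilon^2\log^3M\big)=o(\theta).$$
So $P(F<1)=o(\theta)$. Apply (1) and let $\varepsilon\to0$.

*Lower bound.* Let $v_0=\min(w,\kappa^{1/8})$ and $\delta_m=P_m(W_m>v_0)$. Markov's inequality for $W_m^{16}$ gives $\delta_m\le P_m(W_m>w)+C\kappa^{-2}$. Hence $\max_m\delta_m\to0$ and $\sum_m\delta_m=o(k)$.

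Put $r_m=W_m\mathbf 1\{W_m\le v_0\}/(1-\delta_m)$. These densities are at most $(1+o(1))v_0$, and $kv_0^4\le M\kappa^{-1/2}=o(M)$. Since $\mathbb E_Q[W_m^2;W_m>v_0]\le C\delta_m^{1/2}$, we also have $D=(1+o(1))S$.

Proposition 1(b) gives $Q'\in\mathcal Q_k$ with $Q'\ge tR$, where $e^{-o(k)}\theta\le t\le1$. Also $P\ge\prod_m(1-\delta_m)R$, and this product is $e^{-o(k)}$. Apply (2) with $\nu=t\prod_m(1-\delta_m)R$. ∎

### E. Two Unseen Classes

The experiments in [1] also remove several classes from the aligned data. With two unseen classes, a $\chi^2$-radius replaces the $\chi^2$-divergence. For fixed $k$, an extra odd degree gains at most a constant factor.

**Theorem 2.** Let all parties have the same fixed, distinct, mutually absolutely continuous laws, with positive densities $p$ and $q$ relative to a common measure. Put
$$H(\lambda)=\int\frac{pq}{\lambda q+(1-\lambda)p},\qquad \chi_*^2=\frac1{\min_{0\le\lambda\le1}H(\lambda)}-1 .$$
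There is a constant $v$, depending only on $p$ and $q$, such that for $2\le k=o(M)$,
$$\frac{e^{-o(k)}}{v^{k-2j}}\,\frac{j!}{(M\chi_*^2)^j}\le\mathrm{Err}^{\rm two}_k\le e^{o(k)}\frac{j!}{(M\chi_*^2)^j}.$$

**Proof.** By dominated convergence, $H$ is continuous on $[0,1]$ and differentiable inside. It equals 1 at the endpoints. It is smaller inside, by the inequality between harmonic and arithmetic means. Let $\lambda\in(0,1)$ be a minimizer and define
$$\rho=\frac{pq}{H(\lambda)(\lambda q+(1-\lambda)p)},\qquad h=\frac\rho q-1,\qquad h'=\frac\rho p-1 .$$
Then $\rho$ is a probability density, and $\rho/q$ and $\rho/p$ are bounded by a constant $v\ge1$. Pointwise,
$$(1-\lambda)h+\lambda h'=\chi_*^2. \tag{11}$$
The equation $H'(\lambda)=0$ says that $\int\rho^2/p=\int\rho^2/q$. Integrating (11) against $\rho$ therefore gives $\mathbb E_Qh^2=\mathbb E_Ph'^2=\chi_*^2$.

For the lower bound, apply Proposition 1(b) to $R=\rho^{\otimes M}$, once relative to $Q$ and once relative to $P$. In both cases $D=M\chi_*^2$. Then use (2).

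For the upper bound, let $d=4v\sqrt{jM}=o(D)$. Evaluate $h$ and $h'$ at each party, with sums $T$ and $T'$, and put
$$F=(1-\lambda)\frac{(j!\,e_j(h))^2}{(D-d)^{2j}},\qquad F'=\lambda\frac{(j!\,e_j(h'))^2}{(D-d)^{2j}} .$$
By (11), $(1-\lambda)T+\lambda T'=D$. Lemma 3 and convexity of $x\mapsto(x-d)_+^{2j}$ give $F+F'\ge1$. So $\phi=\min(F,1)$ satisfies $\phi\le F$ and $1-\phi\le F'$. By (5), its worst-case error is at most
$$\mathbb E_QF+\mathbb E_PF'\le\frac{j!\,D^j}{(D-d)^{2j}}=e^{o(k)}\frac{j!}{D^j}.\qquad∎$$

### F. Heavy-Tailed Likelihood Ratios

Some tail condition in Theorem 1 is necessary. When the tail is heavy enough, two gates are worth more than one squared score.

**Theorem 3.** Let all parties have the same fixed laws, with $P_1(W_1>x)=x^{-a+o(1)}$ as $x\to\infty$ for some $a\in(0,\infty)$. For fixed $k$, $\mathrm{Err}_k=M^{-\gamma+o(1)}$, where
$$\gamma=\begin{cases}j+(k-2j)/a,&a\ge2,\\ k/a,&a\le2.\end{cases}$$

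**Proof.** Fix $\varepsilon\in(0,1/a)$.

*Upper bound.* Form $k$ disjoint groups of $n=\lfloor M/k\rfloor$ parties. Let $A=\{W_1>M^{1/a-\varepsilon}\}$, so that $nP_1(A)=M^{a\varepsilon+o(1)}$. Fix a bounded $h$ with $\mathbb E_{Q_1}h=0$ and $\mathbb E_{P_1}h=1$. On each group define
$$B_1=\frac2{nP_1(A)}\sum\mathbf 1_A(X_m),\qquad B_2=\Big(\frac2n\sum h(X_m)\Big)^2 .$$
Their degrees are at most 1 and 2. Their $Q$-means are $O(M^{-1/a+\varepsilon})$ and $O(1/M)$. By the Chernoff and Hoeffding inequalities, $P(B_1<1)$ and $P(B_2<1)$ decay faster than any power of $M$.

If $a\le2$, let $F$ be a product of $k$ copies of $B_1$. Otherwise use $j$ copies of $B_2$ and $k-2j$ copies of $B_1$. Taking the factors on distinct groups, (1) gives $\mathrm{Err}_k=O(M^{-\gamma+k\varepsilon})$.

*Lower bound.* We first prove a variant of Lemma 2. Suppose there that $|a_m|\le M^{-\alpha}$ for some $\alpha>0$ and that $\sum_m\mathbb E_Qa_m^2\le1$. We claim that the coefficients of $u$ are bounded in terms of $k$ and $\alpha$ alone.

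It suffices to bound $|u(iy)|$ for $|y|\le1$. If $\alpha\ge1/2$, it is at most $e^{1/2}$. In general,
$$|u(iy)|\le\widetilde{\mathbb E}\prod_m(1+a_m^2)\le e\,\widetilde{\mathbb E}\prod_m(1+a_m'),\qquad a_m'=\frac{a_m^2-\mathbb E_Qa_m^2}{1+\mathbb E_Qa_m^2}.$$
The $a'_m$ satisfy the same hypotheses with $2\alpha$ in place of $\alpha$. Finitely many doublings prove the claim.

Now let $v=M^{1/a+\varepsilon}$, and let $r_m$ be the density of $P_m(\,\cdot\mid W_m\le v)$ with respect to $Q_m$. For large $M$, the product law $R$ satisfies $P\ge R/2$, and $r_m\le2v$. Also
$$\mathbb E_Qr_m^2\le4\int_0^vP_1(W_1>x)\,dx\le v^{(1-a)_++o(1)} .$$
So $\sum_m\mathbb E_Qr_m^2$ is at most $M^{1+o(1)}$ if $a\ge1$, and at most $v^{1+o(1)}$ if $a<1$.

Put $\sigma=M^\varepsilon\max(\sqrt M,v)$. For large $M$, the claim applies to $a_m=(r_m-1)/\sigma$ with $\alpha=\varepsilon/2$, and $u(\sigma)=\mathbb E_RF$. For odd $k$, we have $u(-\sigma/(2v))\ge0$ as in Step 4. Since $\sigma/(2v)\ge1$, the coefficient of $z^k$ is then at most $Cv/\sigma$. For both parities,
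$$\mathbb E_RF\le C\sigma^{2j}v^{k-2j}\,\mathbb E_QF .$$
These estimates also hold after the rounding in Step 5. That step and (2) give $\mathrm{Err}_k\ge c\,\sigma^{-2j}v^{-(k-2j)}\ge cM^{-\gamma-2k\varepsilon}$. Let $\varepsilon\to0$. ∎

## V. Examples and Discussions

### A. Examples

**Gaussian features.** Suppose that at each party the two classes are Gaussian with a common covariance and a fixed Mahalanobis distance $\Delta>0$. Under $P_m$, $\log W_m$ has law $N(\Delta^2/2,\Delta^2)$. So Assumption 1 holds with $\chi_m^2=e^{\Delta^2}-1$.

Let $\bar\Phi$ be the standard normal tail. Then $M\bar\Phi(\sqrt{2\log M})\to0$. For fixed $x>0$,
$$M\bar\Phi\big(\sqrt{2\log M}-x\big)=\exp\big((x+o(1))\sqrt{2\log M}\big).$$
So Assumption 2 holds with $w=e^{\Delta^2/2+\Delta\sqrt{2\log M}}$. Theorem 1 gives the first four rows below, and the last row is the usual Bayes error.

| Parties sharing a record | Minimax error, up to a factor $1+o(1)$ |
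|---|---|
| $k=1$ | $e^{-\Delta^2/2-\Delta\sqrt{2\log M}}$ |
| $k=2$ | $1/\big(M(e^{\Delta^2}-1)\big)$ |
| $k=3$ | $e^{-\Delta^2/2-\Delta\sqrt{2\log M}}/\big(M(e^{\Delta^2}-1)\big)$ |
| $k=4$ | $2/\big(M(e^{\Delta^2}-1)\big)^2$ |
| $k=M$ | $2\bar\Phi(\Delta\sqrt M/2)$ |

**Bounded likelihood ratios.** For identically distributed parties with fixed $P_1\ne Q_1$ and bounded $W_1$, both assumptions hold with $w=\operatorname{ess\,sup}W_1$. The problem of [6], [7] is the case $P_1=\delta_1$ and $Q_1=\mathrm{Bernoulli}(p)$, where $\chi_1^2=(1-p)/p$ and $w=1/p$.

### B. Discussions

**Unlabeled data and inter-party imbalance.** In [1], party $m$ sees only an unlabeled mixture $N_m=(1-\pi_m)P_m+\pi_mQ_m$, with an unknown proportion $\pi_m>0$. The ratio $dP_m/dN_m$ is a strictly increasing function of $W_m$.

Suppose the parties are identically distributed, Assumptions 1 and 2 hold, and $W_1$ has a continuous law. Each party can take $A_m$ to be the upper level set of its ratio with $P_m$-probability $(\log^3M)/M$. By Assumption 2, $Q_m(A_m)\le(1+o(1))P_m(A_m)/w$.

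Answer "seen" if at least $\log^3M-\log^2M$ of the events $A_m$ occur. By the Chernoff and Markov inequalities, the error is at most $M^{-1/2}+(1+o(1))/w$. This is asymptotic to $\mathrm{Err}_1$. So the optimum for $k=1$ needs neither labels on the unaligned data nor the class proportions.

**The loss comes from missing alignment.** The lower bound in Theorem 1 persists even for perfectly separable classes, provided the $\mathcal X_m$ are standard Borel and the $Q_m$ are atomless. Identify each level set from Step 5, with its conditional law, with $[0,1)$ under Lebesgue measure. Call the resulting coordinate $\xi_m$. Under $Q'$, the $\xi_m$ are independent, uniform and independent of the cell.

Conditioning on $\sum_m\xi_m\equiv\omega\pmod1$ preserves every marginal on fewer than $M$ parties. It gives laws $Q'_\omega\in\mathcal Q_k$ that are singular to $P$ and average to $Q'$. Every classifier therefore suffers the lower bound against some $Q'_\omega$, although knowledge of that joint law would allow zero error.

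**Scope.** Our results are asymptotic in $M$ and assume that the observable laws are known exactly. They do not give numerical guarantees for the four to eight parties used in [1]. We do not determine the error exponent when $k$ is proportional to $M$, or the constant in Theorem 2 for fixed odd $k$.

## VI. Conclusion

We quantified the value of partial alignment for an unseen class in a two-class product model of VFL. Under Assumptions 1 and 2 and for fixed $k$, every two additional parties per record reduce the minimax error by a factor of order $M$. A leftover party contributes only the factor $w$. For Gaussian features, unlimited unaligned data give an error that decays more slowly than every power of $M$, while pairwise alignment already gives order $1/M$.
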